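# On Promoting Trail-Markers from a Working Memory of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap search extends a local search procedure by storing solved problems as trail-markers. Its main algorithm holds $m$ candidates in a working memory and stores one permanently only when it is needed. On a random digraph of problems, Chen compared the case $m=1$ with two baselines: storing every solved problem, and storing every solved problem that adds coverage. He conjectured that every $m\ge2$ is at least as good as the first baseline on average.

We prove this conjecture in a stronger form. With uniformly drawn problems, every working memory size is at least as good as both baselines, under one coupling that holds for all numbers of stored markers at once. The comparison with the first baseline also holds for nonuniform draws. For $N$ uniformly drawn problems, fixed $m$, and edge probability $p\to0$ with $Np\ge6\ln N$, we determine the expected final memory to within $o(1/p)$. It is smaller than that of the second baseline by $(\gamma+o(1))/p$, where $\gamma$ is Euler's constant.

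## 1 Introduction

We consider the question of which solved problems a searcher should remember. In the bootstrap search of [Chen, 1995], a new problem is solved by reducing it to a stored one, called a trail-marker. Algorithm $\mathcal A(0)$ stores everything it solves. Algorithm $\mathcal A(-1)$ stores a solved problem only if this enlarges the solvable set, a test that requires an oracle. The practical algorithm $\mathcal A(m)$ holds $m$ recently solved problems and promotes one to permanent memory when a new problem needs it.

The main theorem of that paper (Theorem 2) concerns the failure probability of the first $k$ markers on a random digraph. For each $k$, it states that $\mathcal A(1)$ is stochastically no worse than $\mathcal A(-1)$, which is no worse than $\mathcal A(0)$. Its proof is a sketch in which two inequalities are left unproved. For $m\ge2$, even the comparison of means with $\mathcal A(0)$ is left as a conjecture. We know of no later work on it.

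In this paper, we extend the full comparison to every $m$, to all $k$ simultaneously, and to a broad class of policies for the working memory. Our proof does not use the earlier sketch. We also bound what any policy in the class can achieve. When $p\to0$ and $Np\ge6\ln N$, every fixed $m$ attains this bound on the expected final memory, up to $o(1/p)$.

Our problem is related to stochastic set cover [Golovin and Krause, 2011] and random-order set cover [Gupta et al., 2021]. Those works bound approximation ratios, whereas we need an exact stochastic ordering.

Several of our tools are borrowed. The first coupling adapts the threshold construction for epidemics of [Sellke, 1983]. The main proof follows the policy-improvement method of dynamic programming, with an adjacent interchange of the kind used in stochastic scheduling. Its potential is built from the lexicographically optimal base of [Fujishige, 1980]. Two quantities in our memory estimates are classical: the size of a greedy independent set [Grimmett and McDiarmid, 1975] and the number of distinct values in a geometric sample [Louchard et al., 2005]. We derive the estimates that we need for them.

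## 2 Algorithm

Let $V$ be a set of $N$ problems, and let $g\notin V$ be the goal. The *row* $\rho(x)$ of a problem $x$ is the set of other states to which local search reduces $x$. A set $U$ of markers *covers*
$$R(U)=\{x\in V:\rho(x)\cap U\ne\emptyset\}.$$

The baseline $\mathcal A(0)$ starts from $U=\{g\}$ and stores each drawn problem $v\in R(U)\setminus U$. The baseline $\mathcal A(-1)$ also requires $R(\{v\})\not\subseteq R(U)$.

```
Algorithm Promote
  (U, W) ← (∅, {g});
  repeat
    draw a problem v;
    if v ∉ R(U) and ρ(v) meets W then
      add one marker of ρ(v) ∩ W to U;
    if v ∈ R(U) then                      (v is solved)
      W ← {v} ∪ some of the problems solved earlier;
```
*Figure 1: The general form of a promotion rule.*

A *promotion rule* is any algorithm of the form in Figure 1. Its two choices may depend on the sequence of solved problems (including $v$), on their rows, and on independent coins. They may not depend on failed draws.

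Algorithm $\mathcal A(m)$ is the rule in which $W$ is a rotating list of the last $m$ solved draws, less those promoted, scanned newest first. Unbounded working memory and other eviction or scanning orders also give promotion rules.

We assume that draws are independent, from a fixed distribution of full support. Every ordered pair of problems is then drawn consecutively infinitely often. Hence all these algorithms eventually cover exactly the problems that have a path to $g$.

## 3 A Two-Marker Example

A promoted marker covers the problem that triggered its promotion, so one might expect it to be better than a fresh marker. This can fail, because waiting in $W$ is evidence against a marker.

Suppose that each reduction exists with probability $1/2$ and that each problem arrives at unit rate. Let two untested markers $y,z$ sit together in $W$ for time $\ln3$, with no promotion. For an uncovered problem, the four possibilities $\emptyset,\{y\},\{z\},\{y,z\}$ for its row now have posterior odds $3:1:1:1$.

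If $y$ is promoted at this moment, it covers on average $1+(s-1)/3$ of the $s$ uncovered problems. A fresh marker covers $s/2$, which is more when $s>4$. Moreover, each problem missed by $y$ reduces to $z$ with probability only $1/4$.

Thus, single promotions can lose to the baseline, and the candidates become correlated. A proof has to compare entire runs.

## 4 Theory

We first compare promotion rules with $\mathcal A(0)$ in Theorem 1, and then with $\mathcal A(-1)$ in Theorem 2. The proofs are in the appendix. We use the following variables, with an argument to name the algorithm.

| Variable | Meaning |
|---|---|
| $C_k$ | The set covered by the first $k$ markers, or by all markers if fewer than $k$ are ever stored. |
| $A_{(k)}$ | The probability that a new draw lies outside $C_k$. |
| $S_k$ | The number $N-\lvert C_k\rvert$. We call $(S_k)_{k\ge0}$ the *record*. |
| $K$ | The least $k$ at which $S_k$ takes its final value $S_\infty$. |

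**Definition 1** *In the* general model*, each state other than $x$ belongs to $\rho(x)$ with probability $p_x\in(0,1)$, all independently, and the distribution of draws is arbitrary with full support. In the* uniform model *of [Chen, 1995], every $p_x$ equals $p$ and draws are uniform, so that $A_{(k)}=S_k/N$. We write $q=1-p$ and $\lambda=-\ln q$.*

The couplings below compare laws averaged over the digraph. The coupled algorithms need not run on the same digraph.

**Theorem 1** *In the general model, every promotion rule $\mathcal B$ can be coupled with $\mathcal A(0)$ so that $C_k(0)\subseteq C_k(\mathcal B)$ for all $k$. In particular, for all $m\ge1$ and all $k$,*
$$\mathbf EA_{(k)}(m)\le\mathbf EA_{(k)}(0).\tag1$$

This settles the conjecture. The comparison with $\mathcal A(-1)$ is harder, since that algorithm discards useless markers for free. To state it together with a lower bound, define a Markov chain by $S_0^*=N$ and $S^*_{k+1}\sim\mathrm{Bin}(S_k^*-1,q)$, absorbed at $0$. It describes an ideal run in which each marker covers its trigger and is otherwise fresh.

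**Theorem 2** *In the uniform model, for every $N$, every $p\in(0,1)$ and every promotion rule $\mathcal B$, there is a coupling under which, almost surely,*
$$S_k^*\le S_k(\mathcal B)\le S_k(-1)\le S_k(0)\qquad\text{for all }k.\tag2$$
*Consequently, for all $m\ge1$, $k$ and $a$,*
$$\Pr(A_{(k)}(m)\le a)\ge\Pr(A_{(k)}(-1)\le a)\ge\Pr(A_{(k)}(0)\le a).\tag3$$

Chen's theorem is the case $m=1$ of (3). To prove (2), we replace the correlated candidates by independent ones with the same total coverage, and imagine trying them weakest first. The expected cost of finishing in this way turns out to be a supermartingale.

## 5 Application to Memory Size

We now measure the gaps in (2). Note that $K(0)$ gives $\mathcal A(0)$ the benefit of stopping at the best moment.

**Theorem 3** *In the uniform model, let $N\to\infty$ with $p\to0$ and $Np\ge6\ln N$. Then, for every fixed $m\ge1$,*
$$\begin{aligned}
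\lambda\,\mathbf EK(0)&=\ln N+\gamma+o(1),\\
\lambda\,\mathbf EK(-1)&=\ln(Np)+\gamma+o(1),\\
\lambda\,\mathbf EK(m)&=\ln(Np)+o(1).
\end{aligned}\tag4$$
*Further, $\lambda\,\mathbf EK(\mathcal B)\ge\ln(Np)-o(1)$ uniformly over all promotion rules $\mathcal B$.*

Since $\lambda\sim p$, promotion saves $(\gamma+o(1))/p$ markers over the oracle baseline. When $Np=N^{o(1)}$, it needs only a vanishing fraction of the expected memory of $\mathcal A(0)$. The estimate for $K(m)$ does not involve $m$. Chen observed a similar insensitivity in his path planning experiments, which lie outside this model.

## 6 Conclusion

We have shown that on a uniform random digraph, promotion from a working memory of any size is at least as good as filtering by an oracle for redundancy. In the range of Theorem 3, a fixed working memory is strictly better, and its expected final memory is optimal among promotion rules up to $o(1/p)$.

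Some questions remain. Our comparison with $\mathcal A(-1)$ uses uniform draws and a common edge probability, and we do not know whether these assumptions can be removed. We have also not studied training time, where $m$ should matter much more.

## A Proofs

**Proof (Theorem 1)** Let $n_x$, for $x\in V$, be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $p_x$. We generate each algorithm's digraph as it runs. While $x$ is uncovered, the $j$th distinct entry inspected in its row is absent if $j<n_x$ and present if $j=n_x$. All other entries use separate coins. This gives each digraph the correct law.

For $\mathcal A(0)$, inspect each newly stored marker in all uncovered rows. If $L$ markers are eventually stored, then
$$C_k(0)=\{x:n_x\le\min(k,L)\}.\tag5$$

For $\mathcal B$, do the same. In addition, when an uncovered problem is drawn, inspect its entries in $W$ until one is present or none remain. In either kind of inspection, a present entry causes the problem to be covered in that step.

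If $\mathcal B$ stores at least $k$ markers, every $x\notin C_k(\mathcal B)$ has had at least $k$ absent entries. So $n_x>k$, and $x\notin C_k(0)$.

Otherwise, $C_k(\mathcal B)$ is the final covered set $C$. Let $x\notin C$. Its entry for $g$ is eventually inspected. So is its entry for each $w\in C$, because $w$ and $x$ are drawn consecutively at some time after $w$ is covered. Hence $n_x>|C|+1$.

By (5), the first $|C|+1$ markers of $\mathcal A(0)$ therefore cover a subset of $C$. If $L\ge|C|+2$, this subset would contain the $|C|+1$ distinct markers numbered $2,\dots,|C|+2$, which is impossible. Thus $L\le|C|+1$ and $C_k(0)\subseteq C$. ∎

Theorem 2 needs three lemmas. The first concerns an auxiliary process.

A *sweep* starts with $s$ uncovered problems and a queue $a=(a_1,\dots,a_n)$ of nonnegative weights. Each step removes the first weight $\sigma$ and covers each remaining problem independently with probability $1-e^{-\sigma}$. It appends one weight $\lambda$ for each problem covered. If this batch of problems is nonempty, it also writes down the number still uncovered. The sweep ends when the queue is empty.

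Fix a coordinatewise nondecreasing function $f$ of records, and an initial part of a record ending in $s$. Extend this part by the numbers that the sweep writes, and then repeat the last value forever. Let $\Phi(a)$ be the expected value of $f$ on the result.

The *position* of a problem is the step that covers it, or $n+1$ if it survives the first $n$ steps. With $H_i=a_1+\dots+a_i$, the positions are independent with law
$$\pi_i=e^{-H_{i-1}}-e^{-H_i}\quad(i\le n),\qquad\pi_{n+1}=e^{-H_n}.$$
Given the positions, the expected value of $f$ is a symmetric function $\varphi$ of them that does not depend on the weights. Let $\Gamma(a;i)$ be the mean of $\varphi$ when one position is pinned to $i$ and the other $s-1$ are independent with law $\pi$.

**Lemma 1** *Let $a_1\le\dots\le a_n$. Let $a'$ be a nonnegative list with the same length and sum. If $(a'_2,\dots,a'_n)$ is coordinatewise at most the list $a$ with $a_i$ deleted, then $\Gamma(a';1)\le\Gamma(a;i)$.*

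**Proof** Two assignments of positions with equally many survivors can share the sweep after step $n$. Suppose that, for every $j$, the first $j$ nonempty batches of one assignment contain at least as many problems as those of the other. Then its record, and hence its value of $\varphi$, is no larger. We use this observation twice.

*Moving the pin forward.* Consider adjacent weights $\sigma\le\tau$, with the pin on the later weight $\tau$. We claim that exchanging them, and moving the pin with $\tau$, does not increase $\Gamma$.

Condition on which unpinned problems fall in these two positions, say $r$ of them, and on all other positions. The exchange does not affect the law of this information. If $\sigma=0$ or $r=0$, both orders give a single batch. Otherwise, put
$$\alpha=\frac{1-e^{-\sigma}}{1-e^{-\sigma-\tau}},\qquad\beta=\frac{1-e^{-\tau}}{1-e^{-\sigma-\tau}},$$
so that $0<\alpha\le\beta<1$ and $\alpha+\beta\ge1$. Let $X\sim\mathrm{Bin}(r,\alpha)$ and $Y\sim\mathrm{Bin}(r,\beta)$.

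Before the exchange, the first nonempty batch in these positions has size $X$ if $X\ge1$, and size $r+1$ if $X=0$. After the exchange, it has size $Y+1$. It suffices to show that the latter is stochastically larger, that is,
$$\Delta(l)=\sum_{j=1}^l\big(\Pr(X=j)-\Pr(Y=j-1)\big)\ge0\qquad(0\le l\le r).$$
The ratio $\Pr(X=j)/\Pr(Y=j-1)$ is a constant times
$$\frac{r-j+1}{j}\left(\frac{\alpha(1-\beta)}{\beta(1-\alpha)}\right)^j,$$
which decreases in $j$. So $\Delta$ is unimodal, and its minimum is at an endpoint. Since $\Delta(0)=0$ and $\Delta(r)=\beta^r-(1-\alpha)^r\ge0$, the claim follows.

Repeating the exchange gives $\Gamma(b;1)\le\Gamma(a;i)$, where $b$ is $a$ with $a_i$ moved to the front.

*Moving weight forward.* For each $j\ge2$ and each unpinned problem, split the trial of weight $b_j$ into independent trials of weights $a'_j$ and $b_j-a'_j$. Performing all the second trials at step 1 turns $b$ into $a'$. Each position then stays the same or changes to 1, and the survivors are unchanged.

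The pin already makes the first batch nonempty, so no new batch is created. The $j$th nonempty batch therefore comes at the same step or later, and the coverage up to each step can only grow. Hence $\Gamma(a';1)\le\Gamma(b;1)$. ∎

Now run $\mathcal B$ in continuous time, drawing each problem at the times of its own unit-rate Poisson process. This does not change the law of the record. Let $\mathcal F_t$ be generated by the rule's coins, the times and identities of solved draws up to $t$, the covered sets up to $t$, and the rows of covered problems. It determines the history of $U$ and $W$. Define the *pool* $P=(R(U)\cup\{g\})\setminus U$.

**Lemma 2** *Given $\mathcal F_t$, the uncovered rows are independent and avoid $U$. Their entries outside $U\cup P$ are fresh independent $p$-coins. Their restrictions to $P$ have the common law*
$$\mu(\rho)\propto(p/q)^{|\rho|}\exp\Big(-\int_0^t\mathbf 1[\rho\cap W_{t'}\ne\emptyset]\,dt'\Big),\qquad\rho\subseteq P.\tag6$$
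*The function $h(B)=-\ln\mu(\rho\cap B=\emptyset)$ on subsets of $P$ is nondecreasing and submodular, with $h(\emptyset)=0$ and $h(\{w\})\le\lambda$.*

**Proof** Given the digraph, an uncovered $x$ produces a solved draw at rate $\mathbf 1[\rho(x)\cap W\neq\emptyset]$, and a covered problem does so at rate 1. The likelihood of a history is therefore a product of factors, each involving one row. For a problem still uncovered at $t$, the factor is the exponential in (6) times the indicator that its row avoids $U$. Since every earlier $W$ lies in $U\cup P$, the conditional law follows.

The integral in (6) is nondecreasing in $\rho$. Thus $\mu(\rho\cup\{w\})\le(p/q)\mu(\rho)$ for $w\notin\rho$, which gives $h(\{w\})\le\lambda$.

The integral is also submodular in $\rho$, so $\mu(\rho\cup\rho')\mu(\rho\cap\rho')\ge\mu(\rho)\mu(\rho')$. Under this condition, decreasing events are positively correlated [Fortuin et al., 1971]. Apply this to $\mu$ conditioned on avoiding $B\cap B'$, and to the events of avoiding $B$ and of avoiding $B'$. The result is $h(B\cup B')+h(B\cap B')\le h(B)+h(B')$. ∎

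We use the following theorem of [Fujishige, 1980], writing $J(B)=\sum_{w\in B}J(w)$. For a nondecreasing submodular function $h$ on the subsets of a finite set $P$, with $h(\emptyset)=0$, there is exactly one vector $J$ such that
$$J(B)\le h(B)\text{ for all }B,\quad\text{with equality for every set }B=\{w:J(w)\le\theta\}.\tag7$$
We call it the *base* of $h$. In our setting, $0\le h(P)-h(P\setminus\{w\})\le J(w)\le h(\{w\})\le\lambda$.

**Lemma 3** *(a) Let $w\in P$, and let $J'$ be the base of $h'(B)=h(B\cup\{w\})-h(\{w\})$ on $P\setminus\{w\}$. Then $J'\le J$ on $P\setminus\{w\}$.*

*(b) A compact time interval without solved draws can be divided into finitely many closed intervals with the following property. On each, there is a fixed chain $\emptyset=P_0\subset\dots\subset P_\ell=P$ such that $J$ equals*
$$\frac{h(P_j)-h(P_{j-1})}{|P_j\setminus P_{j-1}|}\tag8$$
*on the block $P_j\setminus P_{j-1}$, and these values are nondecreasing in $j$.*

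**Proof** (a) Suppose that $J'(y)>J(y)=\theta$ for some $y$. Put $B=\{J\le\theta\}$, $B'=\{J'\le\theta\}$ and $D=B\setminus(B'\cup\{w\})$, so that $y\in D$. Since $B\setminus D\subseteq B'\cup\{w\}$, property (7) and submodularity give
$$J'(D)\le h'(B'\cup D)-h'(B')\le h(B)-h(B\setminus D)\le J(D).$$
But $J'>\theta\ge J$ on $D$, a contradiction.

(b) Call a chain valid if its values (8) are nondecreasing and the vector they define satisfies the inequalities in (7). By uniqueness, a valid chain yields $J$. The sublevel sets of $J$ always form a valid chain.

By (6), validity is a finite list of weak inequalities between real-analytic functions of time. Cut the interval at the zeros of all the corresponding differences that do not vanish identically. There are finitely many such zeros. A chain that is valid at an interior point of a piece is valid on the whole closed piece. ∎

**Proof (Theorem 2)** We construct a coupling for each inequality in (2). The three can then be glued along their common marginals.

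*The right inequality.* Run the two baselines on the same digraph and the same draws. They always have the same covered set. So the record of $\mathcal A(-1)$ is that of $\mathcal A(0)$ with the unproductive steps deleted, and $S_k(-1)\le S_k(0)$.

Each marker of $\mathcal A(0)$ covers each uncovered problem independently with probability $p$, and each covered problem supplies one more marker. Hence $S(-1)$ has the law of the record of the sweep with $N$ problems and queue $(\lambda)$.

*The left inequality.* By Lemma 2, promoting $w$ when $s$ problems are uncovered leaves $\mathrm{Bin}(s-1,e^{-h(\{w\})})$ of them, and $e^{-h(\{w\})}\ge q$. If there is no further promotion, $s$ remain. So, given the record up to $S_k(\mathcal B)=s$, the next value stochastically dominates $\mathrm{Bin}(\max(s-1,0),q)$. This law increases with $s$, and the coupling follows by induction on $k$.

*The middle inequality.* Records form a finite partially ordered set. By [Strassen, 1965], the coupling exists if
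$$\mathbf Ef(S(\mathcal B))\le\mathbf Ef(S(-1))\tag9$$
for every nondecreasing $f$.

At time $t$, let $s$ be the number of uncovered problems, let $n=|P|$, and let $a$ list the values of $J$ in nondecreasing order. Put $\Phi_t=\Phi(a)$, using the record of $\mathcal B$ so far as the initial part. Then $\Phi_0$ is the right side of (9). We show that $\Phi_t$ is a supermartingale. It is constant once $s=0$, so assume $s\ge1$.

*Step 1: jumps.* Drawing a covered problem changes $W$ but causes no jump in $\Phi_t$. Suppose instead that $w$ is promoted. By Lemma 2, the trigger is covered, and each other uncovered problem is covered independently with probability $1-e^{-h(\{w\})}$.

The new function $h$ is $h'$ on the old part of the pool, plus $\lambda$ for each new member. By (7), its base is $J'$ extended by $\lambda$, and $J'\le\lambda$. The expected value of $\Phi_t$ after the jump is therefore
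$$F_w=\Gamma(a';1),$$
where $a'$ consists of $h(\{w\})$ followed by the sorted values of $J'$.

Both $a$ and $a'$ sum to $h(P)$. By Lemma 3(a), sorted $J'$ is coordinatewise at most $a$ with $J(w)$ deleted. If $a_i\le J(w)$, this list is in turn at most $a$ with $a_i$ deleted. Lemma 1 now gives
$$F_w\le\Gamma(a;i)\qquad\text{whenever }a_i\le J(w).\tag{10}$$

*Step 2: motion between jumps.* Say that a row *hits* if it meets $W$. Put
$$\eta(B)=\mu(\text{hit}\mid\rho\cap B=\emptyset)=1-e^{-[h(B\cup(W\cap P))-h(B)]},\qquad\nu=\eta(\emptyset).$$
Since $h$ is nondecreasing and submodular, $\eta$ is nonincreasing. Also $\eta(P)=0$. Differentiating (6) gives $\dot h(B)=\eta(B)-\nu$.

Work on one of the intervals of Lemma 3(b). By (8), $\dot H_i=\eta_i-\nu$, where $\eta_i=\eta(P_j)$ at $i=|P_j|$ and $\eta_i$ is linear in between. Thus $\nu=\eta_0\ge\dots\ge\eta_n=0$, and
$$\dot\pi_i=\nu\pi_i-\kappa_i,\qquad\kappa_i=\eta_{i-1}e^{-H_{i-1}}-\eta_ie^{-H_i}\ge0\quad(i\le n),$$
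while $\dot\pi_{n+1}=\nu\pi_{n+1}$. Since $\Phi_t$ is the mean of $\varphi$ over $s$ independent positions,
$$\dot\Phi_t=s\sum_{i=1}^{n+1}\dot\pi_i\,\Gamma(a;i)=s\nu\Phi_t-s\sum_{i=1}^n\kappa_i\,\Gamma(a;i).\tag{11}$$

*Step 3: total drift.* Each uncovered problem is drawn at rate 1. If its row $\rho$ hits, it promotes some $w(\rho)\in\rho\cap P$. Jumps therefore contribute $s\,\mathbf E[F_{w(\rho)}-\Phi_t;\text{ hit}]$ to the drift. Here the expectation is over the row of a uniformly chosen uncovered problem, given $\mathcal F_t$. Adding (11), the total drift is
$$s\Big(\mathbf E[F_{w(\rho)};\text{ hit}]-\sum_{i=1}^n\kappa_i\,\Gamma(a;i)\Big).\tag{12}$$

Let $E_j$ be the event that the row hits, avoids $P_{j-1}$ and meets $P_j$. These events partition the event of a hit. Let $I_j=\{i:|P_{j-1}|<i\le|P_j|\}$. By telescoping,
$$\sum_{i\in I_j}\kappa_i=\eta(P_{j-1})e^{-h(P_{j-1})}-\eta(P_j)e^{-h(P_j)}=\mu(E_j).$$
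On $E_j$, the marker $w(\rho)$ lies outside $P_{j-1}$, so $J(w(\rho))\ge a_i$ for all $i\in I_j$. By (10),
$$\mathbf E[F_{w(\rho)};E_j]\le\mu(E_j)\min_{i\in I_j}\Gamma(a;i)\le\sum_{i\in I_j}\kappa_i\,\Gamma(a;i).$$
Summing over $j$ shows that (12) is at most 0.

Between solved draws, $\Phi_t$ is continuous and piecewise smooth. Its values, its derivative and its jump rates are all bounded. Hence it is a supermartingale, and $\mathbf E\Phi_t\le\Phi_0$.

*Step 4: the limit.* The sweep defining $\Phi_t$ writes something with probability $1-e^{-sh(P)}$. By Lemma 2, this is also the conditional probability that some uncovered row meets $P$. In that case, another promotion almost surely occurs. There are at most $N$ promotions, so the probability of one after time $t$ tends to 0. It follows that $\mathbf E\Phi_t\to\mathbf Ef(S(\mathcal B))$, which proves (9). ∎

**Proof (Theorem 3)** If some problem has no path to $g$, then some nonempty set of problems has no edge leaving it. For every algorithm considered, therefore,
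$$\Pr(S_\infty>0)\le\sum_{j=1}^N\binom Njq^{j(N+1-j)}\le2\sum_{i\ge1}N^iN^{-3i}=O(N^{-2}),$$
where $i=\min(j,N+1-j)$. Since $K\le N+1$, events of probability $O(N^{-2})$ contribute $o(1)$ to $\mathbf EK$.

*The baselines.* When $S_\infty(0)=0$, equation (5) shows that $K(0)=\max_xn_x$ and that $K(-1)$ is the number of distinct values among the $n_x$.

Write $n_x=\lceil\xi_x/\lambda\rceil$ with independent unit exponentials $\xi_x$. Then $\lambda\mathbf E\max_x n_x=\ln N+\gamma+o(1)$. By Cauchy–Schwarz, the exceptional event contributes $O(\ln N/N)$ to this quantity. This proves the first line of (4).

The expected number of distinct values is
$$\sum_{i\ge0}\big(1-(1-pq^i)^N\big)=O(1)+\frac1\lambda\int_0^p\frac{1-(1-z)^N}z\,dz.$$
The same integral over $[0,1]$ equals $\sum_{j\le N}1/j$, and over $[p,1]$ it equals $\ln(1/p)+O(1/(Np))$. This proves the second line.

*The lower bound.* Let $K^*$ be the time at which $S^*$ reaches 0. Until then, $S^*$ falls at every step, so (2) gives $K(\mathcal B)\ge K^*-S_\infty(\mathcal B)$.

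The chain $S^*$ repeatedly accepts the first remaining item out of $N$, and keeps each other remaining item with probability $q$. Equivalently, we scan the items in order and accept the next one with probability $q^j$ when $j$ have been accepted. Thus $\Pr(K^*<k)=\Pr(T_k>N)$, where $T_k$ is a sum of independent geometric variables with success probabilities $1,q,\dots,q^{k-1}$. Its mean is at most $q^{-k}/p$, and its variance is at most $q^{-2k}/p$.

Fix $\varepsilon>0$ and put $k_1=\lfloor(\ln(Np)-\varepsilon)/\lambda\rfloor$. For $k\le k_1$, Chebyshev's inequality gives
$$\Pr(K^*<k)\le p\,q^{2(k_1-k)}(1-e^{-\varepsilon})^{-2}.$$
Summing over $k$ yields $\mathbf EK^*\ge k_1-(1-e^{-\varepsilon})^{-2}$. As $\varepsilon$ is arbitrary, $\lambda\mathbf EK(\mathcal B)\ge\ln(Np)-o(1)$.

*The upper bound for $\mathcal A(m)$.* Fix $\varepsilon\in(0,1/4)$ and $M\ge1$. For a set $Z\subseteq V$ of size $s$ and $w\in V\setminus Z$, let $d(w)=|R(\{w\})\cap Z|$. Call the digraph *typical* if every row has at most $7Np$ elements, and every $Z$ with $\varepsilon/p\le s\le\sqrt{N/p}$ satisfies
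$$\sum_wd(w)^2\ge(1-\varepsilon)(1+sp)\sum_wd(w)>0.\tag{13}$$

For fixed $Z$, the $d(w)$ are independent $\mathrm{Bin}(s,p)$ variables. They satisfy $\mathbf Ed\ge\varepsilon$, $\mathbf Ed^2/\mathbf Ed=1+(s-1)p$ and $\mathbf Ed^4=O_\varepsilon((\mathbf Ed^2)^2)$. Apply Chernoff's bound to $\sum d(w)$. To $\sum d(w)^2$, apply the bound
$$\Pr\Big(\sum_{i=1}^nX_i\le(1-\delta)n\mathbf EX\Big)\le\exp\Big(-\frac{\delta^2n(\mathbf EX)^2}{2\mathbf EX^2}\Big),$$
valid for independent copies of a nonnegative $X$ [Maurer, 2003].

It follows that (13) fails with probability $e^{-\Omega(N)}$. There are only $e^{o(N)}$ sets $Z$, because $\sqrt{N/p}=o(N)$. Together with Chernoff's bound for the rows, this shows that the digraph is typical with probability $1-O(N^{-2})$.

Fix a typical digraph, and a moment just after a promotion at which the uncovered set $Z$ has size in the above range. Because draws are uniform, every covered $w$ has the same finite expected number $Q$ of insertions into $W$ before the next promotion. We bound the probability that a newly inserted copy of $w$ is the next entry promoted.

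- It is at most $m\,d(w)/(N-s)$. This is the expected number of draws from $R(\{w\})\cap Z$ before $m$ further covered draws evict the copy.
- It is at least $(1-o(1))\,m\,d(w)/N$. Indeed, take $x\in R(\{w\})\cap Z$ and $0\le i<m$. The copy is promoted if the next $i$ draws lie outside $Z\cup\rho(x)$ and the following draw is $x$. These events are disjoint, and $|Z\cup\rho(x)|=o(N)$.

An entry already present at the start is the next one promoted with probability at most $ms/(N-s)=o(1)$. The first bound therefore gives $Qm\sum_wd(w)\ge(1-o(1))N$. The second then shows that $w$ is promoted next with probability at least $(1-o(1))\,d(w)/\sum_{w'}d(w')$. These estimates are uniform in $Z$ and in the contents of $W$.

By (13), for large $N$ the next promotion covers at least $(1-2\varepsilon)(1+sp)$ problems on average. By concavity, $\ln(1+sp)$ then falls by at least $(1-2\varepsilon)p$ on average.

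Put $k_0=\lceil\ln(Np/M)/\lambda\rceil$. By Theorem 1 and (5), outside an event of probability $O(N^{-2})$, the count $S_{k_0}(m)$ is at most a binomial variable of mean at most $M/p$. Hence $S_{k_0}(m)\le\sqrt{N/p}$ with probability $1-O(N^{-2})$. By Jensen's inequality,
$$\mathbf E\ln\big(1+pS_{k_0}(m)\big)\le\ln(1+M)+o(1).$$

Summing the expected decreases bounds the expected number of further promotions until fewer than $\varepsilon/p$ problems remain. After that, there are at most $\varepsilon/p$ promotions. Since $\lambda\sim p$,
$$\lambda\,\mathbf EK(m)\le\ln\frac{Np}M+\frac{\ln(1+M)}{1-2\varepsilon}+\varepsilon+o(1).$$
Letting $N\to\infty$, then $\varepsilon\to0$, and then $M\to\infty$ completes the proof. ∎
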